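# THE GRENANDER ESTIMATOR: AN ELEMENTARY PROOF OF BIRGÉ'S RISK BOUND

Claude

*Autonomous unpublished manuscript*

Given $n$ i.i.d. observations from a distribution function which is concave on an interval, Birgé (1989) bounded the $\mathbb L^1$-risk of the Grenander estimator on that interval by twice the best bias-plus-error bound for histograms, the error term being inflated by a factor $K>1.12$. We give a short, self-contained proof of this theorem, with $K=1$. It rests on an observation about the set where the estimator exceeds a nonincreasing step function, and on a second moment computation. Neither the pooling of adjacent violators nor the Dvoretzky–Kiefer–Wolfowitz inequality is needed.

*AMS subject classifications.* Primary 62G07; secondary 60E15.

*Key words and phrases.* Monotone densities, Grenander estimator, nonasymptotic risk, maximal inequality.

**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d. with c.d.f. $F$, and let $F_n$ be their empirical c.d.f. Suppose that $F$ is concave, with derivative $f$, on $J=[a;b)$, where $-\infty<a<b\le+\infty$. The estimator of Grenander (1956) on $J$ is the right derivative $\tilde f_n$ of the smallest concave majorant $\tilde F_n$ of $F_n$ on $J$. It is a histogram whose cells are chosen by the data, and one would like to know how this choice compares with one made by a statistician who knows $f$.

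To state the answer, write $l(I)$ for the length of an interval $I\subset J$ and put

$$f(I)=\int_I f,\qquad bf(I)=\int_I\bigl|f(x)-f(I)/l(I)\bigr|\,dx,$$

where $f(I)/l(I)=0$ if $I$ is unbounded. A *partition* of $J$ consists of the cells $J_i=[x_{i-1};x_i)$ determined by a finite sequence $a=x_0<\dots<x_m=b$. For $z>0$, define

$$\mathscr L^J(f,z)=\inf\sum_{i=1}^m\bigl[bf(J_i)+z\,f(J_i)^{1/2}\bigr],$$

the infimum running over all partitions. Theorem 1 of Birgé (1989) asserts that

$$\mathbb E\int_J|\tilde f_n-f|\le 2\mathscr L^J(f,Kn^{-1/2}),\qquad K=\tfrac12\bigl(C\sqrt{\pi/2}+1\bigr),\tag{1.1}$$

with $C\le1.18$. A conjecture on the one-sided inequality of Dvoretzky, Kiefer and Wolfowitz (1956) allows $C=1$, that is $K\simeq1.127$. Massart (1990) proved that conjecture except for small deviations, and Reeve (2024) proved it in full.

Birgé's proof has three ingredients:

1. The estimator is compared with a second one, assembled from separate Grenander estimators on the cells. This uses the pooling of adjacent violators and an $\mathbb L^1$ inequality from Birgé (1987).
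2. Each cell is treated conditionally on the number of observations that it contains.
3. The conditional empirical c.d.f. is controlled by Massart's inequality.

The shortest complete route to (1.1) that we know in the literature keeps this scheme and takes Reeve's proof for the last ingredient. That proof calls for an exponential reverse martingale, Doob's inequality and a saddle point lemma. Extensions to unimodal and U-shaped functions are due to Birgé (1997) and Reboul (2005). Reboul's Theorem 1 is the closest in form to what follows, since it bounds the loss pathwise by a bias term plus the oscillations of $F_n-F$ on the cells. It has larger constants, and its proof again relies on Birgé's pooling inequality.

We shall prove (1.1) with $K=1$ and without any of the three ingredients. The idea is to look at the set where $\tilde f_n$ exceeds a nonincreasing step function. On this set the mass of $\tilde f_n$ is at most the empirical mass, and the set meets each cell in an initial segment. It then suffices to bound one one-sided maximum per cell, which can be done by expanding a square. Two remarks on the origin of these tools are in order.

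(i) Integrating over the set where one density exceeds another is a classical device; see Yatracos (1985) and Devroye and Lugosi (2001). The comparison of an estimator with a single constant already occurs inside Birgé's proof and, for log-concave estimation, in Kim, Guntuboyina and Samworth (2018). The point of our Lemma 1 is that the original estimator can be treated in this way on all the cells at once.

(ii) Lemma 2 is not new in substance. It is an instance of the maximal inequality for negatively associated variables [Matuła (1992), Shao (2000); see Newman and Wright (1981) for positive association], and multinomial counts are negatively associated [Joag-Dev and Proschan (1983)]. We follow the usual argument, based on the recursion of Lindley (1952), and check by hand the one covariance inequality that it requires.

None of these results is assumed below.

**2. The risk bound.** In the two lemmas, $F$ is any c.d.f. with a density $f$ on the line. We set $F(+\infty)=F_n(+\infty)=1$ and

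$$Z=F_n-F,\qquad W(u,v)=\sup_{u\le t\le v}\,[Z(t)-Z(u)],\qquad -\infty<u<v\le+\infty .$$

We discard the null event that some observation equals $b$, and define $\tilde F_n(b)$ as a limit. The graph of $\tilde F_n$ is the upper convex hull of the points $(x,F_n(x))$, where $x$ is $a$ or an observation in $J$, continued horizontally after the last of them. Thus $\tilde f_n$ is a nonincreasing step function, $\tilde F_n\ge F_n$ on $J$, and

$$\tilde F_n(t)=F_n(t)\quad\text{if $t=a$, if $t=b$, or if $\tilde f_n$ jumps at $t$.}\tag{2.1}$$

LEMMA 1. *Let $g$ be nonincreasing on $J$ and constant on each cell of a partition $\{J_i\}_{1\le i\le m}$, and let $A=\{x\in J:\tilde f_n(x)>g(x)\}$. Then*

$$\int_A(\tilde f_n-f)\le\sum_{i=1}^m W(x_{i-1},x_i).$$

PROOF. Since $\tilde f_n$ and $g$ are right-continuous step functions, $A$ has finitely many components, each of the form $[s;t)$. For such a component, either $t=b$ or

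$$\tilde f_n(t-)>g(t-)\ge g(t)\ge\tilde f_n(t).$$

In both cases $\tilde F_n(t)=F_n(t)$ by (2.1). As $\tilde F_n(s)\ge F_n(s)$, we get

$$\int_s^t(\tilde f_n-f)\le Z(t)-Z(s).$$

On $J_i$ the function $\tilde f_n-g$ is nonincreasing, so $A\cap J_i=[x_{i-1};t_i)$ for some $t_i\in[x_{i-1};x_i]$. Summing over the components and cutting them at the points $x_i$ gives

$$\int_A(\tilde f_n-f)\le\sum_{i=1}^m[Z(t_i)-Z(x_{i-1})]\le\sum_{i=1}^mW(x_{i-1},x_i).\qquad\square$$

LEMMA 2. *For $-\infty<u<v\le+\infty$, we have $\mathbb E[W(u,v)^2]\le[F(v)-F(u)]/n$.*

PROOF. Take a grid $u=s_0<\dots<s_k=v$ and set

$$I_j=(s_{j-1};s_j],\qquad p_j=\mathbb P[X_1\in I_j],\qquad \xi_j=Z(s_j)-Z(s_{j-1}),\qquad M_j=\max_{j\le r\le k}[Z(s_r)-Z(s_j)].$$

Then $M_k=0$ and $M_{j-1}=(\xi_j+M_j)_+$, where $y_+=\max(y,0)$.

Let $M_j'$ be the value taken by $M_j$ when the term $n^{-1}1_{\{X_1\le t\}}$ is deleted from $F_n(t)$. It is independent of $X_1$ and satisfies $M_j'\le M_j$. Equality holds when $X_1\in I_j$, because $M_j$ counts only observations larger than $s_j$. By symmetry among the observations,

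$$\mathbb E[\xi_jM_j]=\mathbb E\bigl[(1_{I_j}(X_1)-p_j)M_j\bigr]=p_j\,\mathbb E[M_j'-M_j]\le0 .$$

Since $\mathbb E[\xi_j^2]=p_j(1-p_j)/n$, it follows that

$$\mathbb E[M_{j-1}^2]\le\mathbb E[(\xi_j+M_j)^2]\le p_j/n+\mathbb E[M_j^2].$$

Summing over $j$ yields $\mathbb E[M_0^2]\le[F(v)-F(u)]/n$. Along increasing grids whose union is dense in $[u;v]$, the nonnegative variable $M_0$ increases to $W(u,v)$, by right-continuity of $Z$. Monotone convergence completes the proof. □

The two lemmas combine to give

THEOREM 1. *Let $F$ be a c.d.f. which is concave on $J$, with derivative $f$ there. For every $n\ge1$, the Grenander estimator on $J$ based on $n$ i.i.d. observations from $F$ satisfies*

$$\mathbb E\int_J|\tilde f_n-f|\le2\mathscr L^J(f,n^{-1/2}).\tag{2.2}$$

PROOF. We may assume that $F$ has a density on the whole line. Indeed, it has one on $(a;b)$ by concavity, and spreading the remaining mass uniformly over $(a-1;a)$ changes neither side of (2.2).

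Fix a partition and let $g=f(J_i)/l(J_i)$ on $J_i$. Then $g$ is nonincreasing because $f$ is, and $\int_J|f-g|=\sum_i bf(J_i)$. With $A$ as in Lemma 1,

$$(\tilde f_n-f)_+\le|f-g|+(\tilde f_n-f)1_A\quad\text{on }J.\tag{2.3}$$

To see this, note that $(\tilde f_n-f)_+-(\tilde f_n-f)1_A$ equals $(f-\tilde f_n)_+\le(f-g)_+$ on $A$, and equals $(\tilde f_n-f)_+\le(g-f)_+$ off $A$.

By (2.1), $\int_J(\tilde f_n-f)=Z(b)-Z(a)$, which has mean zero. Using the identity $|y|=2y_+-y$, then (2.3) with Lemma 1, and finally Lemma 2 with the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}\mathbb E\int_J|\tilde f_n-f|&=2\,\mathbb E\int_J(\tilde f_n-f)_+\\&\le2\int_J|f-g|+2\sum_{i=1}^m\mathbb E[W(x_{i-1},x_i)]\\&\le2\int_J|f-g|+2\sum_{i=1}^m[f(J_i)/n]^{1/2}.\end{aligned}\tag{2.4}$$

Taking the infimum over partitions gives (2.2). □

Since $\mathscr L^J(f,z)$ is nondecreasing in $z$, (2.2) implies (1.1), including its version with $C=1$. The interval $J$ and the function $f$ may be unbounded, and $J$ need not carry all the mass.

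In deriving (2.4), the monotonicity of $f$ served only to make $g$ nonincreasing. The same lines therefore prove

COROLLARY 1. *Let the observations be i.i.d. with an arbitrary density $f$ on the line. If $g$ is a nonrandom nonincreasing function on $J$ which is constant on each cell of a partition $\{J_i\}_{1\le i\le m}$, then*

$$\mathbb E\int_J|\tilde f_n-f|\le2\int_J|f-g|+2\sum_{i=1}^m[f(J_i)/n]^{1/2}.$$

This is an explicit form of the stability under small departures from the shape assumption that is discussed by Birgé (1989, 1997).

**3. Conclusion.** Birgé's bound follows from the contact property (2.1) and the variance of a binomial count. The constant improves because Lemma 2 treats together the fluctuation of the number of observations in a cell and that of their positions within it. The original proof bounds these separately, which produces the two terms of $K$.

We do not claim that $K=1$ is optimal, but the room for improvement is limited. Take $f$ uniform on $[0;1]$ and $J=[0;p)$ with $0<p<1$. For $0\le t\le p$ we have $\int_J(\tilde f_n-1)_+\ge\tilde F_n(t)-t\ge Z(t)$, so the risk is at least $2\mathbb E[W(0,p)]$. The partition with one cell bounds the right-hand side of (1.1) by $2K(p/n)^{1/2}$. If $B$ is a standard Brownian motion, Donsker's theorem and Fatou's lemma then show that any universally valid $K$ satisfies

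$$K\ge p^{-1/2}\,\mathbb E\sup_{0\le t\le p}[B(t)-tB(1)]\ge\sqrt{2/\pi}\,(1-p^{1/2}).$$

Letting $p\to0$, we find that the best constant $K$ in (1.1), with the factor 2 kept fixed, lies between $\sqrt{2/\pi}\simeq0.798$ and $1$.
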